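# What a second hemisphere is worth when nobody knows which side failed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral brains hold two copies of most circuits. A recent optimality model of lateralization assumes that a correct output is recovered whenever either copy produces it. We ask what a second hemisphere is worth without this assumption. We consider tasks with one target answer per input, built from any number of independent subtasks. Units fail independently and *blindly*, meaning that a wrong output is statistically interchangeable with the right one. For every failure rate, and every probability of learning which side failed, we determine the closure of the set of possible lateralized and bilateral performances. This gives the exact range of costs at which some task favors a bilateral brain over a lateralized or inactive one. If the failed side is never identified and failures yield uninformative guesses, lateralized performance is at least the square of bilateral performance. A second hemisphere then at most halves the error, and repays at most a quarter of the full benefit of a task, however complex. Path integration approaches this quarter as failures become rare. The exact limits are approached with graded rewards. For all-or-nothing rewards the same bounds hold, and we prove optimality of their exponents only.

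## I. Introduction

The two sides of a bilaterian brain offer a spare copy of nearly every circuit. Some functions use both copies, while others, such as human language, rely mostly on one [1]. A natural explanation weighs the reliability gained from redundancy against its metabolic price.

Seoane [2, 3] turned this balance into a model. A phenotype recruits $K$ subtasks, each served by a left and a right unit that fail with probability $\varepsilon$. Running a unit costs $c$, coordinating a couple costs $\hat c$, and success earns $b$ per subtask. The outcome is a morphospace that shows where each design is optimal. For a simple task, bilaterality needs $c+\hat c<b/4$. Complex tasks escape this limit and tolerate much larger costs.

These results rest on a strong assumption. When two units disagree, the coordinating mechanism picks the one that is right. But two copies cannot outvote each other, which is why classical fault-tolerant designs use at least three [4]. On a single unbiased binary question, two equally competent voters are no more accurate than one [5].

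Complex tasks are different. A disagreement shows which subtask should be distrusted, and the rest of the computation can use that. When evidence is summed, for example, two eyes or two observers can improve sensitivity by a factor $\sqrt2$ [6, 7]. How far can this go? Can a sufficiently intricate task recover the whole advantage of an infallible coordinator? If not, where is the limit, and how does it move as the coordinator gets better at assigning blame?

We have not found these questions treated for arbitrary tasks. The closest mathematical work that we know is by Weinberger and Shayevitz [8, Prop. 3.14], who bound the best prediction of a Boolean function from *one* noisy copy between two noise stabilities. Such bounds go back to Cover and Hart's comparison of optimal decisions with posterior sampling [9]. We use the same two elementary estimates, along with standard expansions on product spaces [10]. The new steps are a comparison between the posterior of *two* copies and the raw noise of one, and constructions showing that nothing is lost in it.

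In Sec. II A we set up the model, and in Sec. II B we chart all tasks at once. Sec. II C derives a square law for uninformative failures. Secs. II D and II E treat all-or-nothing rewards. Proofs are in the appendices.

## II. Results

### A. Tasks, failures, and arbitration

Subtask $i$ has a correct outcome $X_i$, drawn from a distribution $\pi_i$ of full support on a finite set. The $K$ outcomes are independent. The left and right units report $Y_i$ and $Z_i$. Each unit fails with probability $\varepsilon\in(0,1)$, independently of everything else. A working unit reports $X_i$. A failed unit makes its own independent draw from a distribution $R_i(X_i,\cdot)$, and might be right by luck.

We assume that failures are **blind**:
$$\pi_i(x)R_i(x,y)=\pi_i(y)R_i(y,x).\tag{1}$$
This says precisely that, shown the outputs of one working and one failed unit, an observer has no clue as to which is which. Random guesses and symmetric jitter of a uniformly distributed angle are examples. So are **binary units**, for which $X_i=\pm1$ is uniform, a failure flips the sign, and $\varepsilon<1/2$.

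A lateralized brain sees $Y=(Y_1,\dots,Y_K)$. A bilateral brain sees $Y$ and $Z$. In addition, independently for each couple and with probability $\varphi$, its coordinator learns which of the two units failed, if any. We call $\varphi$ the **arbitration** probability.

A **task** consists of a compact set $\mathcal A$ of answers in a Euclidean unit ball, and a target $F(x)\in\mathcal A$ for each input $x$. Answer $A$ earns $\langle F(X),A\rangle$. Three cases will matter:

- In a **choice task**, the answers are orthonormal. The mean reward is the probability of being right.
- In a **yes-or-no task**, $\mathcal A=\{-1,1\}$. The mean reward is the probability of being right minus that of being wrong.
- In a **graded task**, $\mathcal A$ is the whole ball. Estimating a direction, scored by the cosine of the error, is an example.

**Performance** is the mean reward under the best use of what is seen. We write $a_0$, $a_L$, and $a_B$ for inactive, lateralized, and bilateral brains. Always $0\le a_0\le a_L\le a_B\le1$, where the first inequality holds because answering with an independent copy of $F(X)$ earns $|\mathbb EF|^2$. With the costs of [3], the utilities per subtask are
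$$U_0=ba_0,\qquad U_L=ba_L-c,\qquad U_B=ba_B-2c-\hat c.\tag{2}$$

To recover the earlier model, let $X_i$ be uniform on $q$ symbols, let failures give a uniform wrong symbol, and take the choice task of reporting all of $X$. If $\varepsilon<1-1/q$, the symbol $Y_i$ is a best guess for any unarbitrated couple. Hence
$$a_L=(1-\varepsilon)^K,\qquad a_B=\big[(1-\varepsilon)(1+\varphi\varepsilon)+\varphi\,O(1/q)\big]^K.\tag{3}$$
For $\varphi=1$ and $q\to\infty$ these are the simple ($K=1$) and strictly emergent phenotypes of [3]. Their gain $a_B-a_L$ tends to $1$ if $\varepsilon\to0$ with $K\approx\varepsilon^{-3/2}$. For $\varphi=0$ the gain is exactly zero. Both of those bilateral regions are therefore owed entirely to arbitration.

### B. Charting bilaterality and lateralization for all tasks at once

Let
$$\lambda=1-2\varepsilon,\qquad \omega=(1-\varepsilon)(1-\varphi),\qquad \eta=1-2\varepsilon\omega.\tag{4}$$
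Here $1-\eta$ is the probability that exactly one unit of a couple fails and no arbitration follows.

For $\varepsilon<1/2$, let $\Psi$ be the continuous function on $[0,1]$ that joins the points
$$(\lambda^d,\eta^d),\qquad d=0,1,2,\dots$$
by straight segments. For $\varepsilon\ge1/2$, let $\Psi(u)=1-\omega+\omega u$.

**Result 1.** *Fix $\varepsilon\in(0,1)$ and $\varphi\in[0,1]$. For every $K$, every task, and all blind failures,*
$$0\le a_L\le a_B\le\sqrt{\Psi(a_L)}.\tag{5}$$
*Conversely, every pair in $[0,1]^2$ that satisfies Eq. (5) is a limit of pairs $(a_L,a_B)$ of graded tasks with suitable blind failures, these same $\varepsilon$ and $\varphi$, and $a_0=0$.*

Appendices A and B prove the two halves. The bound does not contain $K$, so added complexity cannot overcome it. It also determines the union of the bilateral regions of all morphospaces.

**Result 2.** *Let $b>0$, $0\le c\le b$, and $\hat c\ge0$. There exist a task and blind failures with $U_B>\max(U_L,U_0)$ if and only if*
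$$c+\hat c<b\max_{c/b\le u\le1}\Big[\sqrt{\Psi(u)}-u\Big].\tag{6}$$

Write $\Delta(\varepsilon,\varphi)$ for the same maximum over all $u\in[0,1]$. It is the supremum of $a_B-a_L$, and Table I lists some values.

| | $\varepsilon\to0$ | $\varepsilon=0.1$ | $\varepsilon=0.25$ | $\varepsilon=0.5$ |
|---|---|---|---|---|
| $\varphi=0$ | 1/4 | 0.29 | 0.38 | 0.71 |
| $\varphi=0.5$ | 0.47 | 0.52 | 0.61 | 0.87 |
| $\varphi=0.9$ | 0.81 | 0.84 | 0.88 | 0.97 |
| $\varphi=1$ | 1 | 1 | 1 | 1 |

*Table I. The most that a second hemisphere can be worth, as a fraction of $b$.*

For $\varepsilon<1/2$ and $\varphi<1$, the corners of $\Psi$ lie on the concave curve $u^{2/\gamma}$, with $\gamma$ given below. Thus $\eta u^{2/\gamma}\le\Psi(u)\le u^{2/\gamma}$, and every task obeys
$$a_L\ge a_B^{\gamma},\qquad \gamma=\frac{2\log\lambda}{\log\eta}.\tag{7}$$
As failures become rare, $\eta\to1$ and $\gamma\to2/(1-\varphi)$. Maximizing $u^{1/\gamma}-u$ gives
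$$\lim_{\varepsilon\to0}\Delta(\varepsilon,\varphi)=\frac{1+\varphi}{2}\left(\frac{1-\varphi}{2}\right)^{\frac{1-\varphi}{1+\varphi}}.\tag{8}$$
This rises from $1/4$ without arbitration to $1$ with perfect arbitration.

The same quantity constrains **mosaics**, in which each couple is separately inactive, lateralized, or bilateral. In an optimal mosaic, the fraction $\theta$ of bilateral couples satisfies $\theta(c+\hat c)\le b\Delta$ (App. B).

### C. A square law for uninformative failures

The constructions behind Table I exploit a special feature: two different wrong outputs can jointly point to the right one. Let us exclude this. Call failures **uninformative** if each unit of couple $i$ behaves as if it reported $X_i$ with some probability $p_i$, and otherwise made a fresh draw from $\pi_i$. Binary units and the units of Eq. (3) are of this kind.

**Result 3.** *With $\varphi=0$ and uninformative failures, at any rates, every task satisfies*
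$$a_L\ge a_B^2.\tag{9}$$
*Hence $1-a_L\le2(1-a_B)$, and $U_B>U_L$ requires*
$$c+\hat c<b\,a_B(1-a_B)\le b/4.\tag{10}$$
*Conversely, if $c+\hat c<b/4$ and $\varepsilon$ is small enough, some graded task on binary units makes full bilaterality optimal among all mosaics.*

The quarter that limits simple tasks under perfect arbitration [3] thus limits all tasks once arbitration is removed.

The task that approaches it is path integration. An animal makes $K$ small turns, each by an angle $\beta X_j/\sqrt K$, and must estimate its final heading. As $K\to\infty$ (App. C),
$$a_L=a_B^{1+\lambda^2},\tag{11}$$
and $a_B$ runs from $1$ to $0$ as $\beta$ grows. For rare failures this traces the whole boundary of Eq. (9). The gain first rises and then falls, so increasing difficulty can first create and later remove a pressure toward bilaterality.

### D. All-or-nothing rewards

Graded rewards let us reach the bounds exactly. All-or-nothing rewards obey the same bounds, and they need the same exponents (App. D).

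**Result 4.**

*(a) For every $\varepsilon<1/2$ and $\varphi<1$, the exponent in Eq. (7) cannot be lowered, even among yes-or-no tasks.*

*(b) For choice tasks on binary units with $\varphi=0$, no exponent smaller than $2$ makes Eq. (9) valid for all $\varepsilon$.*

*(c) For yes-or-no tasks on binary units with $\varphi=0$, the supremum of $a_B-a_L$ over tasks and failure rates lies between $2/\pi^2\approx0.203$ and $1/4$.*

Part (b) uses a winner-take-all competition between populations. Part (c) uses the question of whether an integrated heading points forward or backward.

### E. Which tasks gain from a second hemisphere?

The absence of gain in Eq. (3) is exceptional. Call a choice task on binary units **linear** if its answer amounts to a list of parities of the input. Equivalently, the sets of inputs that share a target are the cosets of a subgroup of $\{-1,1\}^K$. The simple and strictly emergent phenotypes are both linear.

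**Result 5.** *Consider choice tasks on binary units with $\varphi=0$. A linear task has $a_B=a_L$ for all $\varepsilon<1/2$. Every other task has $a_B>a_L$ for all sufficiently small $\varepsilon$. In all cases $a_B-a_L\le2K^2\varepsilon^2$.*

The proof is in App. E. By the last bound, bilaterality requires $K>\varepsilon^{-1}\sqrt{(c+\hat c)/(2b)}$. For these tasks there is a threshold of complexity *below* which mirror symmetry cannot pay.

## III. Discussion

We asked whether a complex task can make up for a coordinator that does not know which side failed. Under blind failures it can do so only in part, and Eq. (5) gives the exact extent. The large coordination costs that emergent phenotypes tolerate in [3] depend on the ability to assign blame. With reliable units, Eq. (8) shows how much of that ability a given cost requires.

Several consequences bear on real circuits:

- **Unilateral inactivation can test the model.** Under the assumptions of Result 3, a choice task solved 90% of the time by both sides can be solved at least 81% of the time by one. A fall to 50% would contradict those assumptions. With rare blind failures, Eq. (7) would then require $\varphi\gtrsim0.7$, unless the two sides compute different things.

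- **Near-perfect functions should be lateralized.** By Eq. (10), an unarbitrated bilateral design with uninformative failures pays only if its own error $1-a_B$ exceeds $(c+\hat c)/b$.

- **Evolutionary paths can start from the other end.** Without arbitration, the simple task of Eq. (3) never repays a second unit. Its pathway from bilaterality to lateralization then has no optimal starting point, while a nonlinear task can favor the opposite move.

- **Two copies are special.** Three binary units with majority voting solve the emergent task with probability $(1-3\varepsilon^2+2\varepsilon^3)^K$. For $K\approx\varepsilon^{-3/2}$ and $\varepsilon\to0$, their gain over one unit tends to $1$.

- **A choice among correct answers escapes the bound.** Suppose that it suffices to report any one of many disjoint blocks of $d$ bits. One side succeeds with probability $(1-\varepsilon)^d$. Given enough blocks, two sides can pick one on which they agree, and their success approaches $[1+\varepsilon^2/(1-\varepsilon)^2]^{-d}$. For $d\approx\varepsilon^{-3/2}$ the gain again tends to $1$. Our assumption of one target per input is therefore needed.

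We have not treated correlated subtasks, or failures that violate Eq. (1). Nor have we found exact constants for all-or-nothing rewards. For binary units without arbitration, majority voting over many subtasks has an error ratio $(1-a_L)/(1-a_B)$ that approaches $\sqrt2$ (App. D), while our upper bound is $2$. We do not know the largest ratio for choice tasks.

## Appendix A: Upper bound on bilateral performance

**One hemisphere.** Let $T_i=(1-\varepsilon)I+\varepsilon R_i$ be the transition kernel from $X_i$ to $Y_i$. By Eq. (1), $R_i$ is a self-adjoint Markov operator on $L^2(\pi_i)$. So $T_i$ has an orthonormal eigenbasis with eigenvalues in $[\lambda,1]$.

Expand $F$ in the product of these bases. Its vector coefficients $F_\alpha$ have weights $w_\alpha=|F_\alpha|^2$, with $\sum_\alpha w_\alpha\le1$. Let $t_{\alpha,i}$ be the eigenvalue of the $i$-th factor of basis element $\alpha$. A lateralized brain may answer $F(Y)$, so
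$$a_L\ge\mathbb E\langle F(X),F(Y)\rangle=\sum_\alpha w_\alpha\prod_it_{\alpha,i}.\tag{A1}$$

**Two hemispheres.** Suppose that $C=(C_1,\dots,C_K)$ contains everything the bilateral brain sees, and that the pairs $(X_i,C_i)$ are independent. Given $C$, draw $X'$ from the posterior of $X$, independently of $X$. Answers have norm at most one, so
$$a_B^2\le\big(\mathbb E\,|\mathbb E[F\mid C]|\big)^2\le\mathbb E\,|\mathbb E[F\mid C]|^2=\mathbb E\langle F(X),F(X')\rangle.\tag{A2}$$
By independence, the kernel from $X$ to $X'$ is a product of kernels $Q_i$.

Call couple $i$ *tied* if exactly one of its units fails and there is no arbitration. This has probability $2\varepsilon\omega$, independently of $X_i$. For a tied couple, let $C_i$ record that it is tied, along with $(Y_i,Z_i)$. Otherwise let $C_i$ record everything about the couple, including $X_i$.

Given a tie, the probability of $(X_i,Y_i,Z_i)=(x,y,z)$ is
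$$\tfrac12\mathbf 1_{x=y}\,\pi_i(y)R_i(y,z)+\tfrac12\mathbf 1_{x=z}\,\pi_i(z)R_i(z,y).$$
By Eq. (1), the posterior puts mass $1/2$ on each output. Thus $X_i'$ is equally likely to be the output of the working unit or that of the failed one. Without a tie, $X_i'=X_i$. Therefore
$$Q_i=(1-2\varepsilon\omega)I+2\varepsilon\omega\,\frac{I+R_i}{2}=(1-\omega)I+\omega T_i.$$
Writing $g(t)=1-\omega+\omega t$, we obtain
$$a_B^2\le\mathbb E\,|\mathbb E[F\mid C]|^2=\sum_\alpha w_\alpha\prod_ig(t_{\alpha,i}).\tag{A3}$$

**Comparing the products.** Define the lines
$$\ell_d(u)=\eta^d\big(1-\omega+\omega u/\lambda^d\big).$$
We use all integers $d\ge0$ if $\varepsilon<1/2$, and only $\ell_0=g$ otherwise. We claim that, for all $t_i\in[\lambda,1]$,
$$\prod_ig(t_i)\le\ell_d\Big(\prod_it_i\Big).\tag{A4}$$
Both sides are affine in each $t_i$, so it suffices to take $t_i\in\{\lambda,1\}$. Since $g(\lambda)=\eta$ and $g(1)=1$, we must show that $\eta^k\le\ell_d(\lambda^k)$ for all integers $k\ge0$.

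If $\varepsilon<1/2$, put $j=k-d$. The inequality becomes
$$(1-\omega+\omega\lambda)^j\le1-\omega+\omega\lambda^j.$$
It holds because $z\mapsto z^j$ is convex on $z>0$ for every integer $j$, including negative ones.

If $\varepsilon\ge1/2$, the case $k=0$ is an equality. For $k\ge1$ we have $\lambda^k\ge\lambda$, since $-1<\lambda\le0$. Hence $\ell_0(\lambda^k)\ge\eta\ge\eta^k$. This proves Eq. (A4).

Each $\ell_d$ has nonnegative slope and intercept. Equations (A1), (A3), and (A4), with $\sum w_\alpha\le1$, therefore give $a_B^2\le\ell_d(a_L)$ for every allowed $d$.

For $\varepsilon\ge1/2$ this is Eq. (5). For $\varepsilon<1/2$, the line $\ell_d$ passes through $(\lambda^d,\eta^d)$ and $(\lambda^{d+1},\eta^{d+1})$, so it equals $\Psi$ between these points. Choose the segment that contains $a_L$, or let $d\to\infty$ if $a_L=0$. ∎

## Appendix B: Tasks that reach the bound

**One subtask.** We use the classical point-line incidence graph [11]. For a prime $q$, take two copies of $\mathbb F_q^2$. Join $(x,y)$ in the first to $(x',y')$ in the second when $y+y'=xx'$.

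Each vertex has $q$ neighbors, one for each value of the neighbor's first coordinate. Distinct vertices $(x_1,y_1)$ and $(x_2,y_2)$ in the same copy have at most one common neighbor, because its first coordinate must solve $y_1-y_2=(x_1-x_2)x'$.

Fix $0\le k\le q$, and mark an edge if $x+x'$ belongs to a fixed set of $k$ field elements. Every vertex meets exactly $k$ marked edges.

The outcome of the subtask is a uniform pair $(\sigma,V)$, made of a sign and a vertex. A failure moves $V$ along a uniformly chosen edge, and flips $\sigma$ if that edge is marked. This kernel is symmetric, so the failures are blind. Moreover,
$$\mathbb E[\sigma\mid Y]=t\,\sigma(Y),\qquad t=1-2\varepsilon k/q,$$
where $\sigma(Y)$ is the reported sign.

A bilateral brain forms an estimate $\hat\sigma\in\{-1,0,1\}$ as follows.

1. If the reported vertices coincide, it takes $\sigma(Y)$.
2. If they differ but lie in the same copy, both units failed. Their unique common neighbor is $V$, and the marks reveal $\sigma$.
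3. If they lie in different copies, exactly one unit failed. When the edge between them is unmarked, or there is arbitration, $\sigma$ is known. Otherwise $\hat\sigma=0$.

The estimate vanishes with probability $2\varepsilon\omega k/q=1-g(t)$. It can have the wrong sign only if both units fail along the same edge, which has probability at most $1/q$.

**Blocks.** Take $d$ such subtasks with $k=q$, and one more with arbitrary $k$. Use $d=0$ if $\varepsilon\ge1/2$. Let $s$ be the product of their signs and $\hat s$ the product of their estimates. With $u=\lambda^dt$, where $t$ belongs to the last subtask,
$$\mathbb E[s\mid Y]=u\,s(Y),\qquad \mathbb E\hat s^2=\ell_d(u),\qquad \mathbb E\,s\hat s\ge\ell_d(u)-\frac{2(d+1)}{q}.\tag{B1}$$

**The task.** For $n$ independent blocks, take the graded task $F=(s_1,\dots,s_n)/\sqrt n$. It has $a_0=0$ and $a_L=|u|$. A bilateral brain may answer with the unit vector along $(\hat s_1,\dots,\hat s_n)$, or with zero if that vector vanishes. The law of large numbers and bounded convergence give
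$$\liminf_{n\to\infty}a_B\ge\frac{\mathbb E\,s\hat s}{\sqrt{\mathbb E\hat s^2}}.$$

As $q\to\infty$, the available values of $t$ become dense in $[\lambda,1]$. By Eq. (B1) and App. A, every point $(u,\sqrt{\Psi(u)})$ with $0<u\le1$ is a limit of performances. Continuity adds $u=0$.

Multiplying $F$ by a constant in $[0,1]$ multiplies both performances by that constant. Now take $(u,a)$ with $0<u\le a\le\sqrt{\Psi(u)}$. The point $(hu,ha)$ lies on or below the curve at $h=1$, and on or above it at $h=1/u$. So $(u,a)$ is a scaled-down point of the curve. The same is immediate for $u=0$. This completes Result 1. ∎

**Result 2.** If $U_B>\max(U_L,U_0)$, then $U_0\ge0$ gives $c+\hat c<b(a_B-u)$ for $u=\max(a_L,c/b)$. Since $\Psi$ is nondecreasing, $a_B\le\sqrt{\Psi(u)}$, and Eq. (6) follows. Conversely, let $u$ attain the maximum in Eq. (6). Any task with $a_0=0$ and performances close enough to $(u,\sqrt{\Psi(u)})$ has $U_B>\max(U_L,U_0)$. ∎

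**Mosaics.** Replace $F$ by its conditional expectation given the active subtasks, and $\mathcal A$ by its convex hull. This changes no performance based on those subtasks. By Result 1, lateralizing all bilateral couples loses at most $\Delta$ in performance. It saves $\theta(c+\hat c)$ per subtask, so optimality requires $\theta(c+\hat c)\le b\Delta$. ∎

## Appendix C: Uninformative failures and path integration

**The square law.** With $\varphi=0$ only the joint law of outcomes and outputs matters, so we can use the description by fresh draws. Drop the index $i$. Let $C$ record $(Y,Z)$ and whether at least one of them is a fresh draw.

With probability $p^2$ neither is, and $X$ is known. The probability that at least one is, and that $(X,Y,Z)=(x,y,z)$, equals
$$(1-p)\,\pi(y)\pi(z)\big[p\mathbf 1_{x=y}+p\mathbf 1_{x=z}+(1-p)\pi(x)\big].$$
On this event $Y$ and $Z$ are independent with law $\pi$. For a function $h$ of mean zero, the posterior mean is $p[h(Y)+h(Z)]/(1+p)$. Hence
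$$\mathbb E\big(\mathbb E[h\mid C]\big)^2=\Big[p^2+(1-p^2)\frac{2p^2}{(1+p)^2}\Big]\mathbb Eh^2=\frac{p^2(3-p)}{1+p}\,\mathbb Eh^2.$$

The operator $Q$ is self-adjoint and fixes constants, so it multiplies functions of mean zero by $p^2(3-p)/(1+p)$. This factor lies in $[0,p]$, because $1+p-p(3-p)=(1-p)^2$. The operator $T$ multiplies the same functions by $p$. Comparing Eqs. (A1) and (A2) term by term gives $a_B^2\le a_L$.

**Path integration.** For a binary subtask, let $m$ be the posterior mean of $X_j$ and put $r^2=\mathbb Em^2$. With no unit, $m=0$. With one, $m=\lambda Y_j$. Two units agree with probability $(1+\lambda^2)/2$, in which case $m=2\lambda Y_j/(1+\lambda^2)$. Otherwise $m=0$. Thus
$$r_0=0,\qquad r_L=\lambda,\qquad r_B^2=\frac{2\lambda^2}{1+\lambda^2},\qquad \frac{1-r_L^2}{1-r_B^2}=1+\lambda^2.\tag{C1}$$

Take $F=\exp(\mathrm i\delta\sum_jX_j)$ in the unit disk, with $\delta=\beta/\sqrt K$. Its posterior mean is $\prod_j(\cos\delta+\mathrm im_j\sin\delta)$. Performance is the expected modulus of this product:
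$$a=\Big[\mathbb E\sqrt{1-(1-m^2)\sin^2\delta}\,\Big]^K\;\xrightarrow[K\to\infty]{}\;e^{-\beta^2(1-r^2)/2}.$$
With Eq. (C1), this proves Eq. (11).

Now choose $\beta^2(1-\lambda^2)=4\log2$ and let $\varepsilon\to0$. The limiting triple $(a_0,a_L,a_B)$ tends to $(0,1/4,1/2)$. If $c+\hat c<b/4$, we get $U_B>\max(U_L,U_0)$ for small $\varepsilon$ and large $K$.

In a mosaic, performance is a product of one positive factor per couple. It is the exponential of a linear function of the numbers of couples of each kind. Utility is therefore convex in these numbers, and attains its maximum at a pure configuration. This completes Result 3. ∎

## Appendix D: All-or-nothing rewards

**A Gaussian limit.** Let $s$ be an unbiased sign observed through a fixed channel. Let $m$ be its posterior mean, with $r^2=\mathbb Em^2<1$. Take $M$ groups of $n$ independent copies, and let $S\in\mathbb R^M$ list the group sums divided by $\sqrt n$. If $H:\mathbb R^M\to\mathcal A$ is continuous almost everywhere, the performance on $F=H(S)$ tends, as $n\to\infty$, to
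$$\mathbb E\max_{A\in\mathcal A}\Big\langle A,\;\mathbb E\big[H(rN+\sqrt{1-r^2}\,N')\mid N\big]\Big\rangle,\tag{D1}$$
where $N$ and $N'$ are independent standard Gaussian vectors.

To see this, note that the posterior mean $\mu$ of $S$ converges in law to $rN$. Given the observations, the signs are independent and bounded, and their average variance in each group tends to $1-r^2$. By the Berry–Esseen theorem, the conditional law of $S-\mu$ converges weakly, in probability, to that of $\sqrt{1-r^2}\,N'$. The map $(\mu,\nu)\mapsto\int H(\mu+x)\,d\nu(x)$ is continuous wherever $\nu$ has a density. The continuous mapping theorem and the boundedness of $H$ give Eq. (D1).

**Part (a).** For $M=1$ and $H=\operatorname{sign}$, Eq. (D1) equals $(2/\pi)\arcsin r$, by Sheppard's formula [10].

Use the block signs of App. B, with $d\ge1$ and $k=0$ in the last subtask. For a lateralized brain, $r=\lambda^d$. For a bilateral one, Eq. (A3) gives $r^2\le\eta^d$, while the Cauchy–Schwarz inequality gives $r\ge\mathbb E\,s\hat s/\sqrt{\mathbb E\hat s^2}$. So $r\to\eta^{d/2}$ as $q\to\infty$. Yes-or-no tasks thus approach
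$$(a_L,a_B)=\frac2\pi\big(\arcsin\lambda^d,\ \arcsin\eta^{d/2}\big).$$
As $d\to\infty$, the ratio $\log a_L/\log a_B$ tends to $\gamma$. ∎

Applied directly to binary units, the same formula gives the error ratio $\arccos r_L/\arccos r_B$. By Eq. (C1), it tends to $\sqrt2$ as $\varepsilon\to0$.

**Part (b).** Let $H$ select the largest of $M$ coordinates, breaking ties in any fixed way. Put $W=rN+\sqrt{1-r^2}\,N'$. The best guess is the index of the largest $N_j$. Indeed, if $N_i\ge N_j$, exchanging $N_i'$ and $N_j'$ turns any win of $j$ into a win of $i$.

So Eq. (D1) is the probability $P_M(r)$ that $N$ and $W$ have the same largest coordinate. Its asymptotics are known [12, 13], and we only need
$$P_M(r)=M^{-(1-r)/(1+r)+o(1)}.\tag{D2}$$
For completeness, let $J(z)=\Pr(N_1>z,W_1>z)$, which has the Gaussian tail $\log J(z)\sim-z^2/(1+r)$. Choose $z$ and $z'$ with $\Pr(N_1>z)=1/M$ and $\Pr(N_1>z')=2\log M/M$. Then
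$$MJ(z)(1-2/M)^{M-1}\le P_M(r)\le MJ(z')+2M^{-2}.$$
The lower bound counts cases in which one index exceeds $z$ in both vectors and no other index does in either. The upper bound separates the cases in which either maximum is at most $z'$. Since $z^2\sim z'^2\sim2\log M$, Eq. (D2) follows.

For binary units, letting $n\to\infty$ and then $M\to\infty$ gives
$$\frac{\log a_L}{\log a_B}\to(1+\lambda^2)\Big(\frac{1+r_B}{1+r_L}\Big)^2,$$
which tends to $2$ as $\varepsilon\to0$. ∎

**Part (c).** The upper bound is Result 3. For the lower bound take $H(x)=\operatorname{sign}\cos\beta x$. With $\kappa=\beta^2(1-r^2)$, Eq. (D1) equals $\mathbb E|h_\kappa(\beta rN)|$, where
$$h_\kappa(y)=\frac4\pi\sum_{j=1,3,5,\dots}(-1)^{(j-1)/2}\,e^{-j^2\kappa/2}\,\frac{\cos jy}{j}.$$
On $(-\pi/2,\pi/2)$ this solves the heat equation with zero boundary values and initial value $1$, so it is nonnegative there. Since $h_\kappa(y+\pi)=-h_\kappa(y)$, it has the sign of $\cos y$ everywhere. The mean of $|h_\kappa|$ over a period is therefore
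$$\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-j^2\kappa/2}}{j^2}.\tag{D3}$$

Choose $\beta$ so that $\kappa_L=4\log2$, and let $\varepsilon\to0$. Then $\kappa_B\to2\log2$, and $\beta rN$ becomes uniform modulo $2\pi$ in both configurations. The gain tends to the difference between two values of Eq. (D3). All terms of this difference are positive, and the first is $(8/\pi^2)(1/2-1/4)=2/\pi^2$. ∎

## Appendix E: Tasks that gain nothing

We write inputs additively, as elements of $\mathbb F_2^K$. A *subcube* is obtained by fixing some coordinates and leaving the others free.

**Linear tasks.** We can generate each couple's outputs as follows. With probability $1-2\varepsilon$, both equal $X_i$. Otherwise call the coordinate *erased*, and draw the outputs independently of $X_i$. Give probability $\varepsilon/2$ to each agreeing pair and $(1-\varepsilon)/2$ to each disagreeing pair. Both outputs are then right with probability $(1-\varepsilon)^2$, both are wrong with probability $\varepsilon^2$, and each mixed case has probability $\varepsilon(1-\varepsilon)$, as required.

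Reveal the erased set to the bilateral brain. The posterior of $X$ is now uniform on a subcube that contains $Y$. All cosets of a subgroup that meet this subcube meet it in equally many points. So $F(Y)$ is a best answer even with the extra information, and $a_B=a_L$.

**The converse.** Suppose that $a_B=a_L$ along a sequence $\varepsilon\to0$. Once $(1-\varepsilon)^K>1/2$, the answer $F(Y)$ is optimal for a lateralized brain, and hence for a bilateral one. Every pair $(y,z)$ has positive probability, so $F(y)$ is a most probable target given $(y,z)$.

As $\varepsilon\to0$, the posterior tends to the uniform law on the smallest subcube containing $y$ and $z$. Any point $y$ of any subcube arises in this way, with $z$ the opposite corner. Therefore, *on every subcube, all values taken by $F$ are equally frequent.*

Let $n(x,J)$ be this common number of occurrences on the subcube through $x$ with free coordinates $J$. For $j\notin J$, compare the subcubes through $x$ and $x+e_j$, with numbers $n$ and $n'$. Their union is also a subcube.

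- If they share no value, equal frequencies on the union give $n=n'$.
- If they share a value, it occurs $n+n'$ times in the union, which no unshared value could match. Then all values are shared, and again $n=n'$.

For $j\in J$ the two subcubes coincide. Thus $n(x,J)$ does not depend on $x$.

With $e_I$ the indicator vector of a set $I$,
$$n(x,J)=\sum_{I\subseteq J}\mathbf 1\{F(x+e_I)=F(x)\}.$$
Induction on $|J|$ shows that each indicator is independent of $x$. So the set $\{h:F(x+h)=F(x)\}$ is the same for every $x$. It is closed under addition, and its cosets are the level sets of $F$. The task is linear.

**The complexity threshold.** If no unit fails, $F(Y)$ is right. Given $(Y,Z)$ and exactly one failure, $X$ is equally likely to be $Y$ or $Z$, so $F(Y)$ is still a best answer. Any improvement must come from the event that at least two of the $2K$ units fail. Its probability is at most $\binom{2K}{2}\varepsilon^2\le2K^2\varepsilon^2$. This completes Result 5. ∎
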